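# Interpolation Search Needs Only Pairwise Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned indexes search a sorted array by predicting where a key lies. Croquevielle et al. showed that such an index attains $O(\log\log n)$ expected query time in $O(n/\log n)$ space, even if the identically distributed keys depend on each other arbitrarily. Interpolation search attains the same time on uniform keys with no index, but its analysis assumes that they are fully independent. We ask how much independence the space is replacing.

We prove that pairwise independence is enough. Unmodified interpolation search then answers every fixed query in at most $\log_2\log_2 n+O(1)$ expected probes, and the leading term is optimal even for fully independent keys. Searching for an average stored key costs at most $\log_2\log_2 n+O(\log^* n)$. A particular stored key can cost $\Theta(n^{1/4})$, and 3-wise independence removes this exception. Without independence, every index with $O(\log\log n)$ query time needs $n/\log^{O(1)}n$ bits. Even so, interpolation search answers a uniform query in $O(\log^2 n)$ expected probes on every array, and this bound is tight.

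## 1 Introduction

Point and range queries on an ordered attribute both reduce to locating a value in a sorted array. Binary search does this in about $\log n$ probes on any data. Learned indexes [7] aim to do better by predicting the position from a model of the data and then correcting the prediction. Their guarantees depend on two resources: the space given to the model, and the randomness assumed of the keys.

The oldest method of this kind is interpolation search [14]. It stores nothing, and fits a new linear model after every probe. On independent uniform keys it makes about $\log\log n$ probes on average [6, 12, 17], which is asymptotically optimal [17]. Its worst case is linear, and it is usually regarded as a method that needs strong assumptions.

Croquevielle, Yang, Liang, Hadian and Heinis [3] work at the other extreme. They require the keys to share a square-integrable density of bounded support, but allow any dependence between them. Their Equal-Split Piecewise Constant (ESPC) index answers an independently drawn query in constant expected time with linear space. With $O(n/\log n)$ space it takes $O(\log\log n)$ expected time.

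The same query time is therefore available from full independence and no space, or from almost linear space and no independence. Is the space in [3] paying for the missing independence? If so, how much independence makes it unnecessary?

In this work, we answer both questions. A short argument shows that, under arbitrary dependence, almost linear space is necessary for every index. Our main result is that under pairwise independence no space is needed, because plain interpolation search keeps its classical bound. We then determine the order of its cost for every degree of independence and four kinds of query.

The answer differs from the one for linear probing, where the same question is well understood [10, 11]. Linear probing needs 4-wise independence for an average stored key and 5-wise independence for a particular one. For interpolation search, the thresholds are 2 and 3.

The classical proofs use the fact that, after each probe, the keys in the remaining range are again independent and uniform. Pairwise independence gives no such property, since a few probes may determine the whole array. We instead bound the number of probes on a fixed array, and use probability only afterwards.

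## 2 Preliminaries

Logarithms are binary, and $\log^*$ is the iterated logarithm. All implied constants are absolute, and $n$ is assumed sufficiently large.

### 2.1 Data

As in [3], the keys $X_1,\dots,X_n$ have a common distribution function $F$. We assume that $F$ is continuous, known, and computable in constant time. Replacing each value $x$ by $nF(x)$ almost surely preserves all comparisons. We therefore take each key to be uniform on $[0,n)$.

The keys are *$k$-wise independent* if any $k$ of them are independent. The case $k=1$ allows arbitrary dependence. The sorted keys form the array $A[1..n]$, with sentinels $A[0]=0$ and $A[n+1]=n$.

For an interval $I$, let $N(I)$ be the number of keys in $I$, and let
$$D(I)=N(I)-|I\cap[0,n)|.$$
We say that $n$ random points of $[0,n)$, uniform or not, have *dispersion at most* $\kappa\ge1$ if
$$\mathbb E\,D(I)^2\le\kappa(|I|+1)\qquad\text{for every interval }I. \tag{1}$$
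Pairwise independent uniform keys satisfy (1) with $\kappa=1$. So do more general processes, with other constants. For example, summing covariances gives $\kappa=2/\gamma$ for a stationary reversible Markov chain with uniform marginals and absolute spectral gap $\gamma$.

### 2.2 Search Problem

Given $q\in[0,n)$, the task is to compute $\operatorname{rank}(q)$, the number of keys that are at most $q$. Let $T(q)$ be the number of probes made by interpolation search. With dependent keys, it matters how the query is chosen. We distinguish four costs:

- $\overline T_{\rm unif}=\mathbb E\,T(q)$, for $q$ uniform and independent of the keys.
- $\overline T_{\rm fix}=\sup_q\mathbb E\,T(q)$, which covers every query distribution independent of the keys.
- $\overline T_{\rm avg}=\frac1n\sum_t\mathbb E\,T(X_t)$, the cost of an average stored key.
- $\overline T_{\rm key}=\max_t\mathbb E\,T(X_t)$, the cost of a particular stored key.

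### 2.3 Model of Computation

A probe reads one entry of $A$. Interpolation search uses $O(1)$ registers and $O(1)$ arithmetic operations per probe, so our upper bounds are also time bounds under the uniform cost criterion.

For the lower bound on general indexes, an *$S$-bit index* is any string of $S$ bits computed from $A$. The query algorithm reads this string for free, pays only for probes, and must always be correct.

## 3 Main Results and Interpolation Search

### 3.1 Complexity Bounds

**Theorem 1.** *If the keys have dispersion at most $\kappa$, then $\overline T_{\rm fix}\le\log\log n+O(\kappa)$. In particular, pairwise independent keys give $\overline T_{\rm fix}\le\log\log n+O(1)$.*

**Theorem 2.** *For pairwise independent keys,*
$$\overline T_{\rm avg}\le\log\log n+O(\log^*n)\qquad\text{and}\qquad\overline T_{\rm key}=O(n^{1/4}).$$
*Some pairwise independent keys have $\overline T_{\rm key}=\Omega(n^{1/4})$. For 3-wise independent keys, $\overline T_{\rm key}\le\log\log n+O(1)$.*

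**Theorem 3.** *Over all joint laws with uniform marginals, the worst value of $\overline T_{\rm unif}$ is $\Theta(\log^2n)$, that of $\overline T_{\rm fix}$ is $\Theta(\sqrt n)$, and those of $\overline T_{\rm avg}$ and $\overline T_{\rm key}$ are $\Theta(n)$. The upper bound on $\overline T_{\rm unif}$ holds for every fixed array.*

| Independence | $\overline T_{\rm unif}$ | $\overline T_{\rm fix}$ | $\overline T_{\rm avg}$ | $\overline T_{\rm key}$ |
|---|---|---|---|---|
| $k=1$ | $\Theta(\log^2n)$ | $\Theta(\sqrt n)$ | $\Theta(n)$ | $\Theta(n)$ |
| $k=2$ | $\sim\log\log n$ | $\sim\log\log n$ | $\sim\log\log n$ | $\Theta(n^{1/4})$ |
| $k\ge3$ | $\sim\log\log n$ | $\sim\log\log n$ | $\sim\log\log n$ | $\sim\log\log n$ |

*Table 1. Worst expected cost over $k$-wise independent uniform keys. The lower bounds in the $\log\log n$ entries are due to Yao and Yao [17]: on independent uniform keys, every algorithm needs $(1-o(1))\log\log n$ probes on average.*

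In the first row, changing the algorithm cannot restore doubly logarithmic time unless it uses almost linear space.

**Proposition 4.** *For every integer $S$ with $\log n\le S\le n$, there are keys with uniform marginals on which every $S$-bit index needs at least $\log(n/S)-O(1)$ expected probes for an independent uniform query.*

Thus, under the probabilistic model of [3], constant time requires $\Omega(n)$ bits, and $O(\log\log n)$ time requires $n/\log^{O(1)}n$ bits. This holds even when $F$ is known.

### 3.2 Interpolation Search

**Algorithm 1** (input: $A$ and $q$; output: $\operatorname{rank}(q)$).

1. Set $l\gets0$ and $r\gets n+1$.
2. While $r-l>1$:
   - Compute the prediction $\hat m=l+(r-l)\dfrac{q-A[l]}{A[r]-A[l]}$.
   - Round it to an integer $m$ with $l<m<r$ and $|m-\hat m|\le1$.
   - If $A[m]\le q$, set $l\gets m$. Otherwise set $r\gets m$.
3. Return $l$.

The algorithm maintains $A[l]\le q<A[r]$. All our bounds hold for every such rounding rule. For distinct keys, stopping as soon as $A[m]=q$ saves at most one probe.

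The results also apply to arbitrary data after hashing. Sort any $n$ distinct integers $y$ by the fractional part of $\alpha y^2+\beta y+\gamma$, with independent uniform coefficients in $[0,1)$. These values are 3-wise independent. Every lookup, present or absent, then takes at most $\log\log n+O(1)$ expected probes in a table with no empty slots. For an absent integer, this follows from Theorem 1 after conditioning on its hash value.

## 4 Complexity Proofs and Analysis

Chebyshev's inequality allows an irregular region of $L$ keys around the query with probability about $1/L$. If such a region cost $L$ probes, each of the $\log n$ scales could add a constant to the expectation. We show that it costs only about $\sqrt L$ probes, unless keys are also tightly packed next to the query. The latter event is much rarer.

### 4.1 Preliminary Results

Fix the array and $q$, and let $R=\operatorname{rank}(q)$. The distances from $q$ to the entries on its left and right are
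$$a_i=q-A[R+1-i]\quad(1\le i\le R+1),\qquad b_j=A[R+j]-q\quad(1\le j\le n+1-R).$$
Sums and maxima always range over the indices that exist.

We describe the state of the search by $(i,j)=(R+1-l,\;r-R)$. Then $r-l=i+j-1$, and the search ends at $(1,1)$. A probe that decreases $i$ is a *left move*, and one that decreases $j$ is a *right move*. Define
$$G_i=\max_j\frac{b_j}{i+j-1},\qquad c_i=\min\Big\{1,\frac{G_i}{a_i}\Big\},$$
with $c_i=1$ if $a_i=0$. Exchanging the two sides defines $c'_j$. Each estimate below for the left side also holds for the right side, by the mirror-image argument.

**Lemma 5.** *At most $2\ln x+2\sum_{i\le x}c_i$ left moves start from states with $i\le x$.*

*Proof.* Consider a left move from $(i,j)$ to $(i-u,j)$. Its length before rounding is $\hat u=(i+j-1)a_i/(a_i+b_j)$. Since $u\ge1$ and $u\ge\hat u-1$, we have $2u\ge\hat u$. If $a_i>0$, then
$$\frac1{\hat u}=\frac1{i+j-1}+\frac{b_j}{(i+j-1)a_i}\le\frac1i+\frac{G_i}{a_i}.$$
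In all cases, therefore, $1/u\le w_i:=2/i+2c_i$.

As $i$ grows, $G_i$ does not increase and $a_i$ does not decrease, so $w_i$ is nonincreasing. Hence
$$1\le uw_i\le w_{i-u+1}+\dots+w_i.$$
Different left moves use disjoint ranges of indices, all at least 2. Summing over the moves proves the lemma. ∎

Next we measure how regular the array is around $q$. Let
$$\Delta(x)=\max\{|a_i-i|,\ |b_j-j| : i,j\le x\}.$$
Let $L=L(q)$ be the least integer $L\ge8$ such that $\Delta(x)\le x/16$ for all $x\ge L$. Since $\Delta\le n+1$, we always have $L\le16(n+1)$. Also define
$$W=W(q)=\max\Big\{2,\ \sup_{x\ge1}\frac{\Delta(x)}{\sqrt x\,\log^2(2x)}\Big\},\qquad \Phi=\sum_{i\le L}c_i,\qquad\Phi'=\sum_{j\le L}c'_j.$$
The definition of $L$ gives $b_j\le2\max\{j,L\}$ for every $j$. Consequently,
$$G_i\le 2L/i\qquad\text{for }i\le L. \tag{2}$$

**Lemma 6.** *For every array and query,*
$$T(q)\le\min\{\log(n+1),\ \log\log n+O(\log W)\}+1+4\ln L+2\Phi+2\Phi'.$$

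The first term pays for bringing one endpoint within $L$ positions of the answer. Lemma 5 accounts for the rest. The proof is in Appendix A.

### 4.2 Main Probabilistic Bound

A *cell* is an interval $[ts,(t+1)s)$, where $t$ is an integer and $s\ge1$ is a power of two. A cell $C$ of length $s$ is *bad* if $|D(C)|>2^{-11}s$. Under (1), this has probability $O(\kappa/s)$. Only $O(n/s)$ cells of length $s$ can be bad, since a bad cell must meet $[0,n)$ and have $s<2^{11}n$.

**Lemma 7.** *Suppose that the keys have dispersion at most $\kappa$, and let $y>0$.*

*(a) For fixed $q$, we have $\mathbb P(L>y)=O(\kappa/y)$ and $\mathbb E\log W=O(\kappa)$.*

*(b) If $\kappa=1$, then $\mathbb E\sup_qL(q)=O(\sqrt n)$.*

*(c) If $\kappa=1$ and $q$ is a uniformly chosen stored key, then $\mathbb P(L>y)=O(1/y)$ and $\mathbb E\log W=O(1)$.*

*Proof.* Let $\Gamma_q(d)$ be the supremum of $|D(I)|$ over intervals $I\subseteq[q-d,q+d]$. The interval $(q-a_i,q]$ contains at most $i-1$ keys, and $[q-a_i,q]$ contains at least $i-1$. With the same argument on the right, this gives
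$$|a_i-i|\le1+\Gamma_q(a_i),\qquad|b_j-j|\le1+\Gamma_q(b_j). \tag{3}$$

*Bounds on $L$.* Let $s_0\ge1$ be a power of two. We claim that if $L(q)>256s_0$, then some bad cell of length $s\ge s_0$ meets $[q-512s,q+512s]$.

Suppose there is no such cell, and put $d_0=256s_0$. For $d\ge d_0$, choose a power of two $s$ with $d/512<s\le d/256$. Any interval in $[q-d,q+d]$ consists of at most 1024 whole cells of length $s$ and at most two parts of cells. A part of a cell $C$ has $|D|\le s+|D(C)|$. Thus $\Gamma_q(d)\le3s\le d/64$.

By monotonicity, $\Gamma_q(d)\le(d+d_0)/64$ for all $d\ge0$. Now (3) yields $\Delta(x)\le(x+d_0+64)/63$. This is at most $x/16$ when $x\ge d_0$, which proves the claim.

For fixed $q$, there are $O(1)$ relevant cells of each length. Summing $O(\kappa/s)$ over $s\ge s_0$ gives the tail bound in (a). When $\kappa=1$, a union bound over all cells gives $\mathbb P(\sup_qL(q)>y)=O(n/y^2)$, and (b) follows by integration.

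For (c), let $C^+$ be the cell $C$ extended by $512s$ on each side. By Cauchy–Schwarz,
$$\mathbb E\big[N(C^+)\mathbf 1_{C\text{ bad}}\big]\le|C^+|\,\mathbb P(C\text{ bad})+\sqrt{\mathbb E\,D(C^+)^2\;\mathbb P(C\text{ bad})}=O(1).$$
The expected number of keys $q$ with $L(q)>256s_0$ is therefore at most $\sum_{s\ge s_0}O(n/s)=O(n/s_0)$.

*Bounds on $W$.* We use the dyadic argument of the Rademacher–Menshov inequality. Fix integers $t$ and $h\ge0$. An interval in $[t-2^h,t+2^h]$ splits into at most two cells of each length $1,2,\dots,2^{h+1}$, and at most two parts of unit cells.

For each of these lengths, the sum of $\mathbb E\,D(C)^2$ over the cells meeting $[t-2^h,t+2^h]$ is $O(\kappa2^h)$. The triangle inequality in $L^2$ then gives $\mathbb E\,\Gamma_t(2^h)^2=O(\kappa(h+1)^22^h)$. Hence
$$V_t:=\sup_{h\ge0}\frac{\Gamma_t(2^h)}{2^{h/2}(h+1)^2}\qquad\text{satisfies}\qquad\mathbb E\,V_t^2\le\sum_{h\ge0}\frac{O(\kappa)}{(h+1)^2}=O(\kappa).$$

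For $q\in[t,t+1)$ we have $\Gamma_q(d)=O\big(V_t\sqrt{d+1}\,\log^2(2d+2)\big)$. If $a_i\le2i$, then (3) gives $|a_i-i|=O\big((1+V_t)\sqrt i\log^2(2i)\big)$. If $a_i>2i$, it gives $a_i/2\le1+O(V_ta_i^{2/3})$, so $a_i=O((1+V_t)^3)$. The same holds for $b_j$. Thus $\log W(q)=O(1+V_t)$ throughout $[t,t+1)$, which completes (a).

For a uniformly chosen key and $\kappa=1$, Cauchy–Schwarz gives
$$\mathbb E\log W\le\frac{O(1)}n\sum_{t=0}^{n-1}\mathbb E\big[N([t,t+1))(1+V_t)\big]=O(1).\qquad∎$$

### 4.3 Proof of Asymptotic Complexity

*Proof of Theorem 1.* Fix $q$. By Lemmas 6 and 7(a), it suffices to show that $\mathbb E\,\Phi=O(\kappa)$. For $i\le L$, inequality (2) gives
$$c_i\le\mathbf 1_{a_i\le\sqrt i}+\min\{1,\ 2L/i^{3/2}\}.$$
If $a_i$ exists and is at most $\sqrt i$, then $[q-\sqrt i,q]$ contains at least $i-1$ keys. For $i\ge4$, this has probability at most
$$\frac{\kappa(\sqrt i+1)}{(i-1-\sqrt i)^2}=O(\kappa i^{-3/2}).$$
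Integrating the tail bound for $L$ shows that the second term has expectation $O(\kappa i^{-3/2}\log(2i))$. Both bounds are summable in $i$. ∎

Now suppose that the keys are 3-wise independent, and condition on $X_t=q$. The other keys remain uniform and pairwise independent. So $D(I)$ has variance at most $|I|$ and mean at most 1 in absolute value. Theorem 1 applies with $\kappa=1$, which proves the last claim of Theorem 2.

#### 4.3.1 An average stored key

Under pairwise independence, conditioning on the queried key leaves no independence at all. We instead count over all queries together. In this subsection, a *pair* $(q,i)$ consists of a stored key $q$ and an index $i$ for which $a_i(q)$ exists. The keys are almost surely distinct.

**Lemma 8.** *Let the keys be pairwise independent.*

*(a) For $y\ge1$, the expected number of pairs with $a_i\le y$ and $i\ge5y$ is $O(n)$.*

*(b) For $g\ge8$ and $Y\ge2$, the expected number of pairs with $G_i\ge g$ and $i\le Y$ is $O(ng^{-2}\log Y)$.*

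*Proof.* (a) We may assume $y\le n$. For each such pair, $[q-y,q]$ lies in one of $O(n/y)$ windows $J=[ty,(t+2)y)$ with $t$ an integer. That window has $N(J)\ge i-1\ge4y=2|J|$, so $N(J)\le2D(J)$. It accounts for at most $N(J)(N(J)+1)\le8D(J)^2$ pairs. By (1), $\mathbb E\,D(J)^2\le3y$.

(b) For each such pair, choose $j$ with $b_j\ge g(i+j-1)$. Assign the pair to the power of two $s$ with $2s\le b_j<4s$. Then $s>g/4$ and
$$i+j-1<4s/g\le s/2.$$
The interval $(q,q+2s)$ lies in $[0,n)$ and contains at most $j-1$ keys.

Let $C$ be the cell of length $s$ that contains $q$. The next cell lies inside $(q,q+2s)$, so it is bad. This has probability $O(1/s)$.

Among the keys of $C$ that occur in pairs assigned to $s$, take the leftmost. All the others lie within distance $s$ to its right, so there are at most $4s/g$ such keys in total. Each occurs with at most $\min\{Y,4s/g\}$ values of $i$. The expected number of pairs assigned to $s$ is therefore
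$$O\Big(\frac ns\cdot\frac1s\cdot\frac sg\cdot\min\Big\{Y,\frac sg\Big\}\Big)=O\Big(\frac n{g^2}\min\Big\{\frac{gY}s,1\Big\}\Big).$$
Summing over the powers of two $s>g/4$ proves (b). ∎

*Proof of the bound on $\overline T_{\rm avg}$ in Theorem 2.* By Lemmas 6 and 7(c), it suffices to show that the sum of $c_i(q)$ over pairs with $i\le L(q)$ has expectation $O(n\log^*n)$.

First consider pairs with $a_i\ge1$ and $G_i\le\sqrt{a_i}$. These have $c_i\le a_i^{-1/2}$.

- Those with $a_i\ge i/10$ contribute $O(\sqrt{L(q)})$ for each key $q$. By Lemma 7(c), their expected total is $O(n)$.
- Among those with $a_i<i/10$, consider the pairs with $2^h\le a_i<2^{h+1}$. Their expected number is $O(n)$, by Lemma 8(a) with $y=2^{h+1}$. Each contributes at most $2^{-h/2}$, so the total over $h\ge0$ is $O(n)$.

Every remaining pair has $a_i<1$ or $G_i>\sqrt{a_i}$. For these we use only $c_i\le1$. Let $y_0=64$ and $y_{h+1}=2^{y_h}$. There are $O(n)$ pairs with $i<5y_0$.

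A remaining pair with $5y_h\le i<5y_{h+1}$ has $a_i\le y_h$ or $G_i>\sqrt{y_h}$. Lemma 8(a) bounds the expected number of the first kind by $O(n)$. Lemma 8(b) bounds that of the second kind by $O(n\log(5y_{h+1})/y_h)=O(n)$. Since $i\le n+1$, only $O(\log^*n)$ values of $h$ occur. ∎

#### 4.3.2 A particular stored key

The next bound uses only first moments, and allows $q$ to depend on the keys.

**Lemma 9.** *Suppose that $\mathbb E\,N([q-d,q+d])\le2d+1$ for all $d\ge0$. Then $\mathbb E\,T(q)\le\log(n+1)+O(\sqrt{\mathbb E L})$.*

*Proof.* Let $\nu(x)$ be the number of indices $i$ with $a_i\le x$. Counting the sentinel, $\mathbb E\,\nu(x)\le2x+2$. Put $d=\sqrt{\mathbb EL}$.

By (2), $c_i\le(2L/(ia_i))^{2/3}$ for $i\le L$. Group the indices with $a_i>d$ according to $2^hd<a_i\le2^{h+1}d$, and use $\sum_{i\le\nu}i^{-2/3}\le3\nu^{1/3}$. This gives
$$\Phi\le\nu(d)+3\sum_{h\ge0}\Big(\frac{2L}{2^hd}\Big)^{2/3}\nu(2^{h+1}d)^{1/3}.$$
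By Hölder's inequality,
$$\mathbb E\,\Phi=O\Big(d+d^{4/3}\sum_{h\ge0}(2^hd)^{-1/3}\Big)=O(d).$$
Lemma 6 completes the proof. ∎

For pairwise independent keys, $q=X_t$ satisfies the hypothesis, and $\mathbb EL=O(\sqrt n)$ by Lemma 7(b). Hence $\overline T_{\rm key}=O(n^{1/4})$.

#### 4.3.3 Arbitrary dependence

We now prove the upper bounds of Theorem 3. No entry is probed twice, so $T(q)\le n$. With uniform marginals, every fixed $q$ satisfies the hypothesis of Lemma 9. Since $L\le16(n+1)$, we obtain $\overline T_{\rm fix}=O(\sqrt n)$.

Finally, fix any array. For $0\le l\le n$, define
$$H_l=\sum_{r=l+1}^{n+1}\frac{A[r]-A[r-1]}{r-l}.$$
These numbers do not depend on $q$, and $\sum_lH_l\le n(1+\ln(n+1))$. For $l=R+1-i$,
$$G_i\le\max_{r>l}\frac{A[r]-A[l]}{r-l}\le H_l.$$
For a uniform query, it follows that
$$\mathbb E\sum_ic_i\le\frac1n\sum_{l=0}^n\int_0^n\min\{1,H_l/x\}\,dx\le\frac1n\sum_{l=0}^n(1+H_l\ln n)=O(\log^2n).$$
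Lemma 5 with $x=n+1$, applied to both sides, gives $\overline T_{\rm unif}=O(\log^2n)$.

## 5 Lower Bounds and Benchmarking

### 5.1 Analysis of Hard Distributions

Rescaling all values does not change the probes of Algorithm 1. We first use the range $[0,M)$, where $M\in\{n-1,n\}$, and call $[c,c+1)$ *slot* $c$. A single gap next to the query is enough to slow the search.

**Lemma 10.** *Let $\lambda$ and $z$ be positive integers with $\lambda\le z\le M-2\lambda$, and let $q\in[z+5,z+6)$. Suppose that the keys are distinct, that slots $0,\dots,z-1$ hold one key each, and that $[z,z+\lambda)$ contains no key except possibly $q$. Then $T(q)=\Omega(\sqrt\lambda)$.*

*Proof.* We may assume that $\lambda$ is large. The first prediction is $(n+1)q/M\in[q,q+2]$, so the first probe has index between $z+4$ and $z+9$. It lands beyond the gap. Afterwards, $l=0$, $r\le z+9$, and $A[r]-q\ge\beta:=\lambda-6$.

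Put $v=z+9-l$. While $l\le z$, we have $A[l]\ge l-1$, so both $q-A[l]$ and $r-l$ are at most $v$. As long as $r$ is unchanged, the next probe $m$ therefore satisfies
$$m-l\le1+\frac{v^2}{v+\beta},\qquad\text{and hence}\qquad z+9-m\ge\frac{v\beta}{v+\beta}-1\ge\frac{\min\{v,\beta\}}2-1.$$
While $v\ge20$, this gives $m\le z$. The probe is then a left move and leaves $r$ unchanged.

Initially $v>\sqrt\beta$. When $v$ first falls to $\sqrt\beta$ or below, it is still at least $\sqrt\beta/2-1$. From then on it decreases by at most 2 per probe until it is below 20. ∎

We create such gaps with the following *pattern*. Choose a fair sign $\sigma$. Give each of the $\lambda$ slots starting at $z$ exactly $1-\sigma$ keys. Give each of the next $\lambda$ slots $1+\sigma$ keys, and every other slot one key. Assign $M$ labelled keys to these places in uniformly random order, and position them independently and uniformly inside their slots. Each slot has expected occupancy 1, so each key is uniform.

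**A fixed query without independence.** Take $M=n$, $z=\lambda=\lfloor n/3\rfloor$ and $q=z+5$. Lemma 10 applies when $\sigma=1$, so $\overline T_{\rm fix}=\Omega(\sqrt n)$.

**A stored key under pairwise independence.** We embed the pattern in a pairwise independent law. The following lemma does this for any pattern with small Fourier coefficients. It is proved in Appendix B.

**Lemma 11.** *Let $\mathcal P$ be a law on $(Z_1,\dots,Z_M)\in\mathbb Z_M^M$ that is invariant under permuting the coordinates and under adding a common constant. Suppose that, for some $B\ge1$,*
$$\mathbb E\,\Big|\sum_te^{2\pi\mathrm i\xi Z_t/M}\Big|^2\le BM\qquad\text{for all }\xi\in\mathbb Z_M\setminus\{0\}.$$
*Then $\mathcal P$ is a component, of weight $1/(3B)$, of a mixture under which the $Z_t$ are uniform and pairwise independent. Every component has uniform marginals.*

Take $M=n-1$ and $\lambda=\lfloor\sqrt M\rfloor$. Let $\mathcal P$ be the law of the slots in the pattern, with $z$ uniform in $\mathbb Z_M$ and slots numbered cyclically. The occupancies differ from 1 in only $2\lambda$ slots, by one in each. Every sum in Lemma 11 thus has modulus at most $2\lambda$, and we may take $B=4$.

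Draw the slots of $X_1,\dots,X_M$ from the resulting mixture, with independent uniform positions inside the slots. These keys are pairwise independent. In the component $\mathcal P$, place $X_n$ uniformly in slot $z+5$. In the other components, draw $X_n$ uniformly and independently.

Under $\mathcal P$, each of the first $M$ keys is uniform given $z$, because $\sigma$ is fair. So $(X_t,X_n)$ is uniform on $[0,M)^2$ in every component, and all $n$ keys are pairwise independent. Lemma 10 applies to $q=X_n$ with probability at least $1/24-o(1)$. Hence $\overline T_{\rm key}=\Omega(n^{1/4})$, which completes Theorem 2.

**The remaining bounds without independence.** On the range $[0,1)$, let $X_t=(U+t/n^2)\bmod1$ with $U$ uniform. Condition on $U\in[1/4,1/3]$.

First let $q=X_t$ with $t\ge3n/4$. The first probe sets $l\le n/2$. While $r=n+1$, each later probe advances by at most $1+n\cdot(2/n)=3$ positions. Thus $\overline T_{\rm key}\ge\overline T_{\rm avg}=\Omega(n)$.

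Now let $q=U+\delta$ with $n^{-1/2}\le\delta\le1/8$. Every move is a left move, and the first leaves $r-l\ge n/2$. Each later move decreases $r-l$ by at most $1+2\delta(r-l)$. This is at most $3\delta(r-l)$ while $r-l\ge\sqrt n$. Hence $T(q)=\Omega(\delta^{-1}\log n)$. Integrating over $\delta$ gives $\overline T_{\rm unif}=\Omega(\log^2n)$, which completes Theorem 3.

Proposition 4 is proved in Appendix C.

### 5.2 Comparison with Existing Methods

| Method | Space in words | Expected time | Dependence allowed | Distribution |
|---|---|---|---|---|
| Interpolation [6, 12, 17] | $O(1)$ | $\sim\log\log n$ probes | None | Known |
| RDA [18] | $O(n)$ | $O(\log\log n)$ | None | Density bounded above and below |
| ESPC [3] | $O(n)$ | $O(1)$ | Arbitrary | Square-integrable density |
| ESPC [3] | $O(n/\log n)$ | $O(\log\log n)$ | Arbitrary | Square-integrable density |
| Theorem 1 | $O(1)$ | $\le\log\log n+O(1)$ probes | Bounded dispersion | Known |
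| Theorem 3 | $O(1)$ | $O(\log^2n)$ | Arbitrary | Known |

*Table 2. Guarantees for a query drawn from $F$ independently of the keys. The RDA and ESPC rows assume bounded support.*

**Interpolation search.** The classical analyses [6, 12, 17] assume independent keys. Perl and Reingold [13] analyze a modified search using Chebyshev's inequality. They apply it to the conditional law after each round, so their argument still needs full independence. The extensions to unknown smooth distributions [1, 8, 16] also assume independent sampling. Safeguarded variants [9, 15] obtain a logarithmic worst case by changing the probes. To our knowledge, the unmodified algorithm has not previously been analyzed under limited independence.

**Non-independent data.** Demaine, Jones and Pătraşcu [4] replace randomness by a deterministic condition. Their linear-space structure has query time logarithmic in the ratio of the largest gap between keys to the smallest. Our upper bounds need neither an auxiliary structure nor a condition on individual gaps.

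**Learned indexes.** The ESPC and RDA indexes do not need to know $F$, whereas interpolation search does. Proposition 4 shows that this knowledge alone cannot replace their space. Croquevielle, Sokolovskii and Heinis [2] prove $\Omega(\log(n/K))$ lower bounds for indexes with $K$ model pieces and a prescribed corrective search. Proposition 4 uses dependent keys to cover every index and every search rule. Its proof is a standard encoding argument, in the style of [5].

**Linear probing.** The closest work in method is that of Pagh, Pagh and Ružić [10] and Pătraşcu and Thorup [11]. For linear probing, the worst expected cost of a particular key is $\Theta(\sqrt n)$ for $k=2$, $\Theta(\log n)$ for $k=3,4$, and constant for $k\ge5$. The use of bad dyadic cells in Lemma 7 comes from this literature. The idea of mixing overly balanced and overly clustered laws to obtain exact independence is from [11]. Lemma 11 carries it out one frequency at a time, which preserves the shape of the hard pattern.

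## 6 Conclusions

For a known key distribution, the space needed to answer an independent query in doubly logarithmic expected time changes abruptly between one and two degrees of independence. Under arbitrary dependence it is almost linear, so the ESPC index is nearly optimal. Under pairwise independence it is constant, and interpolation search achieves the optimal leading term. Three-wise independence is needed only to guarantee its cost for each stored key separately.

Two questions remain. We have not determined whether the $O(\log^*n)$ term in Theorem 2 is necessary. It would also be useful to know whether pairwise independence suffices for Willard's method [16], which handles an unknown smooth distribution without an index.

## References

1. A. Andersson and C. Mattsson. Dynamic interpolation search in $o(\log\log n)$ time. ICALP, 1993.
2. L. A. Croquevielle, R. Sokolovskii and T. Heinis. Lower bounds for the algorithmic complexity of learned indexes. arXiv:2601.06629, 2026.
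3. L. A. Croquevielle, G. Yang, L. Liang, A. Hadian and T. Heinis. Querying in constant expected time with learned indexes. arXiv:2405.03851, 2024. Conference version in ICDT, 2025.
4. E. D. Demaine, T. Jones and M. Pătraşcu. Interpolation search for non-independent data. SODA, 2004.
5. E. D. Demaine and A. López-Ortiz. A linear lower bound on index size for text retrieval. *J. Algorithms*, 2003.
6. G. H. Gonnet, L. D. Rogers and J. A. George. An algorithmic and complexity analysis of interpolation search. *Acta Informatica*, 1980.
7. T. Kraska, A. Beutel, E. H. Chi, J. Dean and N. Polyzotis. The case for learned index structures. SIGMOD, 2018.
8. K. Mehlhorn and A. Tsakalidis. Dynamic interpolation search. *J. ACM*, 1993.
9. I. F. D. Oliveira and R. H. C. Takahashi. Minmax-optimal list searching with $O(\log_2\log_2n)$ average cost. arXiv:2105.11919, 2021.
10. A. Pagh, R. Pagh and M. Ružić. Linear probing with constant independence. *SIAM J. Comput.*, 2009.
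11. M. Pătraşcu and M. Thorup. On the $k$-independence required by linear probing and minwise independence. *ACM Trans. Algorithms*, 2016.
12. Y. Perl, A. Itai and H. Avni. Interpolation search: a $\log\log N$ search. *Commun. ACM*, 1978.
13. Y. Perl and E. M. Reingold. Understanding the complexity of interpolation search. *Inform. Process. Lett.*, 1977.
14. W. W. Peterson. Addressing for random-access storage. *IBM J. Res. Dev.*, 1957.
15. N. Santoro and J. B. Sidney. Interpolation-binary search. *Inform. Process. Lett.*, 1985.
16. D. E. Willard. Searching unindexed and nonuniformly generated files in $\log\log N$ time. *SIAM J. Comput.*, 1985.
17. A. C. Yao and F. F. Yao. The complexity of searching an ordered random table. FOCS, 1976.
18. S. Zeighami and C. Shahabi. On distribution dependent sub-logarithmic query time of learned indexing. ICML, 2023.

## A Proof of Lemma 6

In state $(i,j)$, put $p=a_i/(a_i+b_j)$. Then
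$$\hat m-R-\tfrac12=pj-(1-p)i+\big(\tfrac12-p\big).$$
Whichever coordinate the probe changes, its new value is $|m-R-\frac12|+\frac12$. This value is therefore at most
$$\frac{|a_ij-b_ji|}{a_i+b_j}+2\;\le\;\frac{j\Delta(i)+i\Delta(j)}{a_i+b_j}+2. \tag{4}$$

Let $x=\min\{i,j\}$. Suppose that a function $e$ bounds $\Delta$ on $[x,\infty)$, that $e(t)/t$ is nonincreasing there, and that $e(x)\le x/2$. If $i\le j$, the numerator on the right of (4) is at most $2je(i)$, and $b_j\ge j/2$. The case $j\le i$ is symmetric. So the next value $x'$ of $\min\{i,j\}$ satisfies
$$x'\le4e(x)+2. \tag{5}$$

*Reaching distance $L$.* While $x>L$, we may take $e(t)=t/16$. Then (5) gives $x'\le x/4+2\le x/2$. Hence $x\le L$ after at most $\log(n+1)$ probes.

For the sharper bound, take $e(t)=W\sqrt t\log^2(2t)$. Write $y=\log(2x)$ and $y'=\log(2x')$, and define
$$\psi(y)=y-4\log y-2\log W-14.$$
Suppose that $\psi(y)\ge1$. Then $y\ge15$, the ratio $e(t)/t$ decreases for $t\ge x$, and $e(x)/x=2^{-(\psi(y)+13)/2}<1/2$. So (5) gives $x'\le5e(x)$, and
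$$y'\le\tilde y:=y/2+2\log y+\log W+3.$$
Since $\log\tilde y\ge\log y-1$, we have $\psi(\tilde y)\le\psi(y)/2$. The function $\psi$ is increasing on $[15,\infty)$. Therefore either $\psi(y')<1$ or $\psi(y')\le\psi(y)/2$.

After at most $\log\log n+O(1)$ probes we thus have $\psi(y)<1$, which implies $y=O(\log W)$. By the halving bound, at most $y$ further probes bring $x$ down to $L$ or below.

*Finishing the search.* Suppose that $i\le L<j$. The bound (4) is then at most
$$\frac{Lj/8}{15j/16}+2\le L.$$
The next right move, if there is one, therefore makes $j\le L$. The case $j\le L<i$ is symmetric. So at most one remaining move starts from a coordinate greater than $L$. By Lemma 5 and its mirror image, the others number at most $4\ln L+2\Phi+2\Phi'$. ∎

## B Proof of Lemma 11

Let $\omega=e^{2\pi\mathrm i/M}$. For any law with the two stated invariances, and for $\xi\ne0$, define
$$P(\xi)=\frac1M\,\mathbb E\,\Big|\sum_t\omega^{\xi Z_t}\Big|^2=1+(M-1)\,\mathbb E\,\omega^{\xi(Z_1-Z_2)}.$$
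This quantity is linear in the law, and $P(\xi)=P(-\xi)$. By shift invariance, $Z_2$ is uniform and independent of $Z_1-Z_2$. The law is therefore pairwise independent exactly when $Z_1-Z_2$ is uniform, that is, when $P(\xi)=1$ for all $\xi\ne0$.

We mix three kinds of law, each of which has both invariances.

1. The given law $\mathcal P$, for which $P=P_0$ with $0\le P_0\le B$.
2. A uniformly random permutation of $\mathbb Z_M$, for which $P=0$.
3. For each $\zeta\ne0$, the following law $\mathcal Q_\zeta$. Choose $\varphi$ uniformly in $[0,2\pi)$. Given $\varphi$, draw the $Z_t$ independently, giving $c\in\mathbb Z_M$ probability $(1+\cos(2\pi\zeta c/M+\varphi))/M$.

Under $\mathcal Q_\zeta$, we have $\mathbb E[\omega^{\xi Z_1}\mid\varphi]=\frac12\big(e^{\mathrm i\varphi}\mathbf 1_{\xi=-\zeta}+e^{-\mathrm i\varphi}\mathbf 1_{\xi=\zeta}\big)$. Averaging the squared modulus over $\varphi$ gives
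$$P(\xi)=1+\frac{M-1}4\big(\mathbf 1_{\xi=\zeta}+\mathbf 1_{\xi=-\zeta}\big),$$
including when $\zeta=-\zeta$.

Let $\bar P$ be the average of $P_0$ over the nonzero frequencies. Set
$$\varepsilon=\frac1{3B},\qquad\theta=\frac23(1-\varepsilon\bar P),\qquad\theta_\zeta=\frac{2(1-\theta-\varepsilon P_0(\zeta))}{M-1}.$$
Since $\theta\le2/3$ and $\varepsilon P_0\le1/3$, every $\theta_\zeta$ is nonnegative. Their sum is $2(1-\theta-\varepsilon\bar P)=\theta$.

Give $\mathcal P$ weight $\varepsilon$, each $\mathcal Q_\zeta$ weight $\theta_\zeta$, and the random permutation weight $1-\varepsilon-\theta\ge0$. For this mixture,
$$P(\xi)=\varepsilon P_0(\xi)+\theta+\frac{M-1}4(\theta_\xi+\theta_{-\xi})=1.\qquad∎$$

## C Proof of Proposition 4

We work on the range $[0,1)$. Let $B=\lfloor n/S\rfloor$ and $\eta=n^{-3}$. Choose $Q_0,\dots,Q_{S-1}$ independently and uniformly from $\{1,\dots,B\}$. For $0\le h<S$ and $1\le t\le B$, define
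$$Y_{h,t}=\begin{cases}h/S+t\eta&\text{if }t\le Q_h,\\ (h+1)/S-(B+1-t)\eta&\text{if }t>Q_h.\end{cases}$$
Place the remaining $n-SB$ points at fixed distinct positions in $(0,\eta)$. The sorted order of all these points does not depend on the $Q_h$. Obtain the keys by adding one independent uniform shift $U$ to every point, modulo 1. Each key is then uniform.

Give the query algorithm, at no cost, the shift $U$ and the number $J$ of points that wrap around. It then knows which point occupies each array position. Every probe therefore has at most two possible outcomes.

Fix $U$, any random choices of the algorithm, and an offset $v\in(B\eta,\,1/S-B\eta)$. Given $J$, the rank of
$$q_h=(h/S+v+U)\bmod1$$
determines $Q_h$. For each value of the index and of $J$, running these $S$ queries in turn gives a binary decision tree that identifies $(Q_0,\dots,Q_{S-1})$.

The expected depth of such a tree is at least the conditional entropy of this vector. The index and $J$ together carry at most $S+\log(n+1)$ bits. Hence the expected total number of probes is at least
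$$S\log B-S-\log(n+1)\ge S(\log B-3).$$
Except with probability $2SB\eta\le2/n^2$, an independent uniform query has the form $q_h$, with $h$ uniform and independent of $v$, $U$ and the $Q_h$. Its expected cost is therefore at least $\log(n/S)-O(1)$. ∎
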